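\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\ER}{\exists\mathbb{R}}

\begin{document}
\title{Stochastic Conditional Independence of Two Discrete-Event Systems with a Coordinator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordination control rests on logical analogues of conditional independence. This paper asks when the analogy is exact: when can the words of a system of two modules be given positive probabilities so that, at every coordinator event, the local histories are independent given the history of the coordinator? A necessary and sufficient condition is proven for nonblocking finite-state systems. For prefix-closed systems given by local generators, the condition is PSPACE-complete to decide. It is complete for the existential theory of the reals when words have length at most four, and irrational probabilities or exponentially many states may be needed. On the other hand, a coordinator with $r$ states and $d$ additional events removes the obstruction from all such prefix-closed systems with $m\ge1$ coordinator events, for a suitable choice of its transitions, exactly when $rd\ge m$. A probabilistic interpretation of the observer property is also given.
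\end{abstract}

\section{Introduction}
This paper is concerned with the probabilistic content of coordination control. In the supervisory control theory of P.~J.~Ramadge and W.~M.~Wonham \cite{RW89}, a large plant is usually a synchronous product of modules. In the coordination scheme of J.~Komenda, T.~Masopust, and J.~H.~van Schuppen \cite{KvS08,KMS10}, all interaction of two modules passes through a coordinator. The modules are then called conditionally independent, and the behaviors compatible with this structure are called conditionally decomposable. Later work studies the verification of conditional decomposability \cite{KMS12} and synthesis for marked languages \cite{KMS15}.

The name is taken from the theory of stochastic processes, and \cite[Section~3]{KMS10} describes the logical condition as a rough counterpart of the probabilistic one. It is natural to ask how large the difference is. Can probabilities be put on a conditionally decomposable language so that the modules are, and remain as the system runs, independent given what the coordinator has seen? Under such a law the coordinator's estimate of the joint history is a product of two local estimates, and the private events of one module give no further information about the other. We call a language with such a law {\em stochastically decomposable}.

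First, we characterize these languages for two finite-state modules with a nonblocking product (Theorem~\ref{th:main}). The condition asks for decompositions of all-ones matrices into rank-one matrices with prescribed supports. The other theorems concern prefix-closed languages, as in \cite{KMS10}. The observer hypothesis of the synthesis procedure of \cite{KMS10} guarantees that a module gives a stochastically decomposable system with every partner. It is also necessary for this if some coordinator event does not belong to the module (Theorem~\ref{th:observer}). We then determine exactly how many states and additional events a coordinator needs to make all specifications stochastically decomposable (Theorem~\ref{th:scheduler}). For the closed-loop systems synthesized in \cite{KMS10}, one additional event suffices and no uncontrollable event is delayed (Theorem~\ref{th:closedloop}). Without additional events, the problem can encode arbitrary polynomial equations. This yields its complexity (Theorem~\ref{th:complexity}) and an exponential lower bound on the number of states of a law (Theorem~\ref{th:memory}).

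To our knowledge, the question has not been studied before. The closest work is that of S.~Abbes \cite{Abb13}, who constructs two-component Markov processes whose local trajectories are conditionally independent between synchronizations. Our construction in rounds is similar in spirit. There, however, the components synchronize in a common state. Here they keep private states across a synchronization, and this is the source of every obstruction below.

For nonnegative matrix factorization, Y.~Shitov \cite{Shi16} proved universality and completeness for the existential theory of the reals; see also \cite{CKMSW17} on the need for irrational numbers. Matrix approximation with fixed supports is NP-hard \cite{LRG21}. As in \cite{Shi16}, we express multiplication by a vanishing minor. In those problems the matrix is part of the input, whereas here it is always the all-ones matrix and only the supports vary.

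The paper is organized as follows. Section~\ref{sec:prelim} recalls coordination control, and Section~\ref{sec:concepts} introduces stochastic decomposability. Section~\ref{sec:laws} presents the characterization, Section~\ref{sec:coord} the results on observers and coordinators, and Section~\ref{sec:complexity} the complexity results. Section~\ref{sec:conclusion} concludes.

\section{Coordination control of modular\\ discrete-event systems}\label{sec:prelim}
A {\em generator} $G$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. It is {\em nonblocking} if $L(G)=\overline{L_m(G)}$, where the bar denotes prefix closure.

Let $E=E_1\cup E_2\cup E_k$, where $E_1\cap E_2\subseteq E_k$, and put $E_{i+k}=E_i\cup E_k$. The events of $E_k$ are {\em coordinator events}. The events of $E_i\setminus E_k$, and words over them, are {\em private} to module $i$. The natural projections $P_k$ and $P_{i+k}$ erase all events outside $E_k$ and $E_{i+k}$, respectively; their domains will be clear from the context. A word belongs to a synchronous product, denoted by $\|$, if its projection to the event set of each factor belongs to that factor. A language $K\subseteq E^*$ is {\em conditionally decomposable} if
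\[
  K=P_{1+k}(K)\,\|\,P_{2+k}(K)\,.
\]

The remaining notions are used only in Section~\ref{sec:coord}. Let $G_1,G_2,G_k$ be generators over $E_1,E_2,E_k$, let $L_i=L(G_i)$, and let $E_u\subseteq E$ be the set of uncontrollable events. A prefix-closed language $K$ is {\em controllable} with respect to $L$ if $KE_u\cap L\subseteq K$. A prefix-closed language $K\subseteq L_1\|L_2\|L_k$ is {\em conditionally controllable} if $P_k(K)$ is controllable with respect to $L_k$ and $P_{i+k}(K)$ is controllable with respect to $L_i\|P_k(K)$, for $i=1,2$. This is the definition of \cite{KMS10} in the equivalent form of \cite{KMS15}.

For $i=1,2$, let $\widehat L_i\subseteq E_{i+k}^*$ consist of the words whose projection to $E_i$ lies in $L_i$. The following two properties come from hierarchical control \cite{WW96,ZW90}.
\begin{itemize}
  \item $P_k$ is an {\em $\widehat L_i$-observer} if, whenever $s\in\widehat L_i$, $c\in E_k$, and $P_k(s)c\in P_k(\widehat L_i)$, there is a private word $v$ with $svc\in\widehat L_i$. As $\widehat L_i$ is prefix-closed, induction shows that this one-step form is equivalent to the usual one.
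  \item $P_k$ is {\em output control consistent} (OCC) for $\widehat L_i$ if, whenever $svc\in\widehat L_i$ with $v$ private and $c\in E_k\cap E_u$, we have $v\in E_u^*$.
\end{itemize}

\section{Concepts}\label{sec:concepts}
The coordinator observes its own events and the end of the run. We denote the latter by a new symbol $\#$, which all projections keep, and put $C=E_k\cup\{\#\}$.

A {\em law} on $K$ is a probability distribution $\mu$ on $K$ with $\mu(w)>0$ for all $w\in K$. Thus a law neither adds nor removes behavior. Let $\xi$ be a random word with law $\mu$. Denote by $\xi_m$ the shortest prefix of $\xi\#$ containing $m$ symbols from $C$, or $\xi\#$ itself if there is no such prefix.

\begin{definition}\label{def:sd}
A law is {\em decoupling} if, for every $m\ge0$, the random words $P_{1+k}(\xi_m)$ and $P_{2+k}(\xi_m)$ are conditionally independent given $P_k(\xi_m)$. A conditionally decomposable language is {\em stochastically decomposable} if it has a decoupling law.
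\end{definition}

It matters that independence is required during the run. Independence of the complete local words alone can be arranged for every nonempty conditionally decomposable $K$. One draws $t\in P_k(K)$, then independently two words of $P_{1+k}(K)$ and $P_{2+k}(K)$ with projection $t$, and then one of their interleavings.

\begin{definition}
A law is an {\em $N$-state law} if there are nonnegative $N\times N$ matrices $U_e$, $e\in E$, and nonnegative vectors $\lambda,\gamma$ such that
\[
  \mu(e_1\dots e_l)=\lambda^{\top} U_{e_1}\cdots U_{e_l}\gamma
\]
for all words over $E$, where $\mu$ is zero outside $K$.
\end{definition}

This covers finite Markov chains that emit events, stop almost surely, and may make silent moves. Indeed, restrict the chain to its reachable states and let $Z$ be its matrix of silent moves. Then $\sum_j Z^j$ converges and can be absorbed into the matrices $U_e$ and the vector $\gamma$.

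\section{Synthesis of decoupling laws}\label{sec:laws}
\begin{prob}\label{prob}
Let $H_1$ and $H_2$ be generators over $E_{1+k}$ and $E_{2+k}$ such that $H_1\|H_2$ is nonblocking, and let $K=L_m(H_1\|H_2)$. Decide whether $K$ has a decoupling law and, if so, construct one.\hfill$\diamond$
\end{prob}

The product is nonblocking whenever all states are marked. Hence the setting includes the plant $L(G_1\|G_2\|G_k)$, with $H_i=G_i\|G_k$. It also includes every nonempty regular prefix-closed conditionally decomposable language $K$, with $L(H_i)=P_{i+k}(K)$.

Let $H_i^{\#}$ be $H_i$ with a transition under $\#$ from every marked state to a new state without outgoing transitions. By nonblockingness,
\begin{equation}\label{eq:nb}
  L(H_1^{\#}\|H_2^{\#})=\overline{K\#}\,.
\end{equation}
For $t\in C^*$, let $X_i(t)$ be the set of words $s\in L(H_i^{\#})$ with $P_k(s)=t$ that do not end with a private event; these are the entry strings of hierarchical control \cite{SMP08}. Let $Q_i(t)$ be the set of states they lead to. The {\em ready set} of a state $q$ is
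\[
  R_i(q)=\{c\in C\mid vc \text{ is defined at } q \text{ in } H_i^{\#}, \text{ for some private word } v\}\,.
\]
We write $R_i(s)$ for the ready set of the state reached by a word $s$.

\begin{definition}\label{def:compatible}
Families $(A_a)_{a\in I}$ and $(B_b)_{b\in J}$ of subsets of $C$ are {\em compatible} if there are nonnegative $I\times J$ matrices $M_c$, $c\in C$, of rank at most one such that, for all $a$, $b$, and $c$,
\[
  \sum_{c'\in C}M_{c'}(a,b)=1
  \qquad\text{and}\qquad
  M_c(a,b)>0\iff c\in A_a\cap B_b\,.
\]
Such a collection of matrices is called a {\em witness}.
\end{definition}

Compatibility is preserved when members of a family are deleted or repeated.

\subsection{Auxiliary results}
\begin{lem}\label{lem:constant}
If all sets $A_a$ are equal to one set $A$ that meets every $B_b$, then the families are compatible.
\end{lem}
\begin{proof}
Put $M_c(a,b)=1/|A\cap B_b|$ if $c\in A\cap B_b$, and $M_c(a,b)=0$ otherwise. All rows of $M_c$ are equal.
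\end{proof}

The next lemma counts the always enabled symbols that are needed to compensate for the others.

\begin{lem}\label{lem:pad}
Let $F$ and $F'$ be disjoint subsets of $C$.
\begin{enumerate}
\item[(i)] If $F\subseteq A_a\cap B_b\subseteq F\cup F'$ for all $a,b$, and $|F|>|F'|$, then the families are compatible.
\item[(ii)] Assume that both families have members indexed by $\{0\}\cup F'$ such that $A_a\cap B_b=F\cup\{a\}$ if $a=b\in F'$, and $A_a\cap B_b=F$ for all other pairs of these indices. If the families are compatible, then $|F|>|F'|$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $h\in\mathbb R^F$ be the unit vector with equal positive entries. Since $|F|>|F'|$, there are orthonormal vectors $h_c\in\mathbb R^F$, $c\in F'$, orthogonal to $h$. Regard them as vectors of $\mathbb R^C$, let $\mathbf e_c$ be the coordinate vectors, and put
\[
  x_a=h+\eta\sum_{c\in A_a\cap F'}(\mathbf e_c+h_c)\,,\qquad
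  y_b=h+\eta\sum_{c\in B_b\cap F'}(\mathbf e_c-h_c)\,.
\]
For small $\eta>0$, all coordinates in $F$ are positive. Moreover, $\mathbf e_c+h_c$ is orthogonal to $\mathbf e_{c'}-h_{c'}$ for all $c,c'\in F'$, so $\langle x_a,y_b\rangle=1$. Thus $M_c(a,b)=x_a(c)y_b(c)$ is a witness.

(ii) Restrict a witness to the given members. Then $\sum_{c\in F}M_c$ is the all-ones matrix minus a diagonal matrix whose diagonal entry is zero at index $0$ and positive elsewhere. Subtracting row $0$ from the other rows shows that this sum has rank $|F'|+1$. Its rank is also at most $|F|$.
\end{proof}

\subsection{Existence of decoupling laws}
The following theorem solves Problem~\ref{prob}.

\begin{theorem}\label{th:main}
In the setting of Problem~\ref{prob}, the language $K$ is stochastically decomposable if and only if, for every $t\in P_k(\overline K)$, the families
\begin{equation}\label{eq:families}
  (R_1(q))_{q\in Q_1(t)}\qquad\text{and}\qquad (R_2(q))_{q\in Q_2(t)}
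\end{equation}
are compatible. In that case $K$ has a finite-state decoupling law. If $H_i=G_i\|G_k$ and $G_1,G_2,G_k$ have $n$ states in total, then $2^{O(n)}|C|$ states suffice.
\end{theorem}
\begin{proof}
Consider any law on $K$. For $t\in P_k(\overline{K\#})$ and $s_i\in X_i(t)$, put
\[
  p(s_1,s_2)=\Pr\bigl[P_{1+k}(\xi_{|t|})=s_1,\ P_{2+k}(\xi_{|t|})=s_2\bigr]\,.
\]
These numbers are positive by (\ref{eq:nb}). If $P_k(\xi_m)=t$, then $\xi_m=\xi_{|t|}$ and $P_{i+k}(\xi_m)\in X_i(t)$. Hence the law is decoupling if and only if, for each $t$, the matrix $p$ on $X_1(t)\times X_2(t)$ has rank one.

To prove the necessity, take a decoupling law and $t\in P_k(\overline K)$. For $s_i\in X_i(t)$ and $c\in C$, define
\begin{equation}\label{eq:witness}
  M_c(s_1,s_2)=\frac{1}{p(s_1,s_2)}\sum_{v_1,v_2}p(s_1v_1c,\,s_2v_2c)\,,
\end{equation}
where $v_i$ ranges over the private words with $s_iv_ic\in X_i(tc)$. This is the conditional probability that the next symbol from $C$ is $c$, so $\sum_cM_c(s_1,s_2)=1$. It is positive exactly when $c\in R_1(s_1)\cap R_2(s_2)$. Both the sum and the denominator are products of a function of $s_1$ and a function of $s_2$, so $M_c$ has rank at most one. Choosing one word of $X_i(t)$ for each state of $Q_i(t)$, in any way, gives a witness for (\ref{eq:families}).

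To prove the sufficiency, fix a witness $M_c(q_1,q_2)=x_c(q_1)y_c(q_2)$ for each of the finitely many pairs $(Q_1(t),Q_2(t))$. We define a finite Markov chain that emits $\xi\#$ in rounds. At the start of a round, the word emitted so far has projections $s_i\in X_i(t)$ leading to states $q_i$, and the chain stores $(Q_1(t),Q_2(t),q_1,q_2)$. A round has three steps.
\begin{enumerate}
\item A symbol $c$ is drawn with probability $M_c(q_1,q_2)$.
\item Each module $i$ performs a random walk from $q_i$. At a state $q$, its options are the private transitions to states $q'$ with $c\in R_i(q')$ and, if $c$ is defined at $q$, halting. It chooses an option uniformly and emits the event of the chosen transition. The walks use independent randomness. While neither has halted, a fair coin decides which of them moves.
\item When both have halted, $c$ is emitted. The chain stops if $c=\#$. Otherwise it updates the stored tuple, which is possible because $Q_i(t)$ and $c$ determine $Q_i(tc)$.
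\end{enumerate}
Every state visited by a walk has $c$ in its ready set, so the walk halts almost surely. It emits a private word $v$ with a probability $\pi_i(v\mid q_i,c)$ that is positive exactly when $vc$ is defined at $q_i$. Every interleaving of the two private words has positive probability.

Thus the chain emits only words of $L(H_1^{\#}\|H_2^{\#})$. At the start of any round, each continuation to a word of $K\#$ has positive probability, and such a continuation exists by (\ref{eq:nb}). Since the chain is finite, it stops almost surely, and it defines a law on $K$. This law satisfies
\[
  p(s_1v_1c,s_2v_2c)=p(s_1,s_2)\cdot x_c(q_1)\pi_1(v_1\mid q_1,c)\cdot y_c(q_2)\pi_2(v_2\mid q_2,c)\,.
\]
By induction on $|t|$, all matrices $p$ have rank one, so the law is decoupling.

Finally, let $H_i=G_i\|G_k$. All states of $Q_1(t)$ and $Q_2(t)$ have the same $G_k$-component, so there are at most $2^n$ pairs $(Q_1(t),Q_2(t))$. Apart from this pair, the chain stores two states, the symbol $c$, and a bounded number of flags.
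\end{proof}

\begin{exmp}\label{ex:and}
Let $E_k=\{c_0,c\}$, let $a_i$ be private to module $i$, and let
\[
  K=\overline{\{c_0,\,a_1c_0c\}}\;\|\;\overline{\{c_0,\,a_2c_0c\}}\,.
\]
Each module decides privately whether it will agree to $c$. After $c_0$, both families consist of $\{\#\}$ and $\{\#,c\}$. By Lemma~\ref{lem:pad}(ii), $K$ is not stochastically decomposable. If the decisions are independent given $c_0$, then learning that $c$ did not follow makes them dependent.

Now add a coordinator event $\tau$ that is a self-loop at every state. The two families become compatible, with the witness
\[
  M_\tau=\begin{pmatrix}1/2&1/4\\3/4&3/8\end{pmatrix},\quad
  M_{\#}=\begin{pmatrix}1/2&3/4\\1/4&3/8\end{pmatrix},\quad
  M_c=\begin{pmatrix}0&0\\0&1/4\end{pmatrix}.
\]
Before $c_0$ and after $c$, Lemma~\ref{lem:constant} applies. Thus an event with no logical effect makes the language stochastically decomposable.
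\end{exmp}

\section{Coordinators for stochastic decomposability}\label{sec:coord}
From now on, all states of generators are marked unless stated otherwise.

\subsection{The observer property}
The observer property enters \cite{KMS10} as a hypothesis for the distributed computation of supervisors. It has the following probabilistic meaning.

\begin{theorem}\label{th:observer}
Fix a generator $G_1$ over $E_1$ and an event set $E_k$. If $P_k$ is an $\widehat L_1$-observer, then $L(G_1\|G_2\|G_k)$ is stochastically decomposable for every $G_k$ over $E_k$ and every $G_2$ over any event set $E_2$ with $E_1\cap E_2\subseteq E_k$. If $E_k\not\subseteq E_1$, then the converse holds as well.
\end{theorem}
\begin{proof}
Let $H_i=G_i\|G_k$ and $t\in E_k^*$. By the observer property, every $s\in X_1(t)$ has the ready set
\[
  \{\#\}\cup\{c\in E_k\mid tc\in L_k\cap P_k(\widehat L_1)\}\,.
\]
As $\#$ belongs to all ready sets, Lemma~\ref{lem:constant} and Theorem~\ref{th:main} apply.

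To prove the converse, take $e\in E_k\setminus E_1$ and assume that the observer property fails. Then there are $s,s'\in\widehat L_1$ with the same projection $t$, and $c\in E_k$, such that $s'c\in\widehat L_1$ but $svc\notin\widehat L_1$ for all private words $v$. Let $L_k=E_k^*$, let $E_2=E_k\cup\{b\}$ with a new event $b$, and let
\[
  L_2=\overline{\{te,\;btec\}}\,.
\]
Since $e\notin E_1$, both $se$ and $s'e$ lie in $X_1(te)$, and $c$ belongs to $R_1(s'e)$ but not to $R_1(se)$. The words $te$ and $bte$ of $X_2(te)$ have the ready sets $\{\#\}$ and $\{\#,c\}$. By Lemma~\ref{lem:pad}(ii) with $F=\{\#\}$ and $F'=\{c\}$, the families at $te$ are not compatible.
\end{proof}

\subsection{Construction of a coordinator}
The framework of \cite{KMS10} admits coordinator events that belong to neither module. Example~\ref{ex:and} suggests a use for them.

\begin{definition}
A {\em scheduler} for $E_k$ is a generator $W$ over $E_k\cup E_\tau$, where $E_\tau$ is a set of new events called {\em ticks}, such that erasing the ticks maps $L(W)$ onto $E_k^*$. It {\em decouples} $K$ if $K\|L(W)$ is stochastically decomposable with the coordinator event set $E_k\cup E_\tau$.
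\end{definition}

Erasing the ticks maps $K\|L(W)$ onto $K$. Hence composing the coordinator with $W$ does not change the behavior on the original events.

\begin{theorem}\label{th:scheduler}
Let $E_k\neq\emptyset$, $r\ge1$, and $d\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some scheduler with at most $r$ states and $d$ ticks decouples every nonempty regular prefix-closed conditionally decomposable language with the coordinator event set $E_k$ and arbitrary private events.
\item[(ii)] $rd\ge|E_k|$.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Theorem~\ref{th:main} to the generators $H_i\|W$, where $K=L(H_1\|H_2)$. Note that the coordinator word determines the state of $W$.

Assume (ii), and split $E_k$ into $r$ possibly empty blocks of size at most $d$. Let $W$ have one state for each block, with self-loops under the events of that block. Every tick moves $W$ cyclically to the next state. This is a scheduler. When it is in the state of a block $F'$, every ready set contains $F=E_\tau\cup\{\#\}$ and is contained in $F\cup F'$. As $|F|=d+1>|F'|$, Lemma~\ref{lem:pad}(i) gives (i).

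Assume that $W$ is as in (i). Fix $c_0\in E_k$, take private events $a_{i,c}$, and let
\[
  L(H_i)=\overline{\{c_0\}\cup\{a_{i,c}\,c_0\,c\mid c\in E_k\}}\,,\qquad i=1,2\,.
\]
Let $e\in E_k$. As $W$ is a scheduler, there is a word $t$ such that $te\in L(W)$ and erasing the ticks from $t$ gives $c_0$. Let $F'$ be the set of events of $E_k$ enabled in $W$ after $t$, and let $F$ consist of $\#$ and the ticks enabled there. The set $X_i(t)$ contains $t$, with the ready set $F$. For each $c\in F'$, it also contains $a_{i,c}t$, with the ready set $F\cup\{c\}$. Lemma~\ref{lem:pad}(ii) gives $|F'|<|F|\le d+1$. Thus every event of $E_k$ is enabled at a state of $W$ that enables at most $d$ events of $E_k$, which proves (ii).
\end{proof}

This scheduler postpones coordinator events, which a supervisor cannot do to uncontrollable ones. Under the hypotheses of the synthesis procedure of \cite{KMS10}, they need not be postponed.

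\begin{theorem}\label{th:closedloop}
Let $P_k$ be an $\widehat L_i$-observer and OCC for $\widehat L_i$, for $i=1,2$. Let $K\subseteq L_1\|L_2\|L_k$ be nonempty, regular, prefix-closed, conditionally decomposable, and conditionally controllable. Then $K$ is decoupled by a scheduler with one tick and $\max(1,|E_k\setminus E_u|)$ states that never disables an uncontrollable event or the tick.
\end{theorem}
\begin{proof}
Let $L(H_i)=P_{i+k}(K)$, $t\in P_k(K)$, $s\in X_i(t)$, and $u\in E_k\cap E_u$. We claim that $u\in R_i(s)$ if and only if $tu\in P_k(K)$. The condition is clearly necessary. If it holds, then $tu\in P_k(\widehat L_i)$, and the observer property gives a private word $v$ with $svu\in\widehat L_i$. Hence $svu\in L_i\|P_k(K)$. By OCC, $vu\in E_u^*$, and controllability gives $svu\in P_{i+k}(K)$, as claimed.

Let $W$ have one state for each $c\in E_k\setminus E_u$, with a self-loop under $c$, or a single state if there is no such event. Add self-loops under $E_k\cap E_u$ at all states, and let the tick $\tau$ move through the states cyclically. Consider a coordinator word that becomes $t$ when the ticks are erased. By the claim, all ready sets of both generators $H_i\|W$ at this word contain
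\[
  F=\{\tau,\#\}\cup\{u\in E_k\cap E_u\mid tu\in P_k(K)\}\,.
\]
The only other symbol they can contain is the controllable event of the current state of $W$. Since $|F|\ge2$, Lemma~\ref{lem:pad}(i) and Theorem~\ref{th:main} complete the proof.
\end{proof}

In particular, the theorem applies to the supremal conditionally controllable sublanguage of a regular specification computed in \cite[Section~5]{KMS10}, whenever it is nonempty. The scheduler can then be run as part of the supervisor of the coordinator. The tick cannot be omitted, because the language of Example~\ref{ex:and} satisfies all the hypotheses when every event is controllable and the plant allows all words.

\section{Complexity of stochastic decomposability}\label{sec:complexity}
We now show that, without additional events, stochastic decomposability can express arbitrary polynomial equations. Recall that $\ER$ is the class of problems reducible in polynomial time to the existential theory of the reals. Real solvability of systems of quadratic equations with integer coefficients is $\ER$-complete, see \cite{SCM24}, and $\ER\subseteq\mathrm{PSPACE}$ \cite{Can88}.

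\subsection{Auxiliary results and definitions}
A {\em system} $\Phi$ consists of finitely many unknowns, one of which is $u_0$, and a set of equations of the forms $u+u'=u''$ and $uu'=u''$. The unknowns in an equation need not be distinct. A {\em solution} of a subset of the equations gives positive real values to all unknowns, with $u_0=1$. We write $|\Phi|$ for the number of unknowns and equations.

A {\em selector} $D$ is a nondeterministic automaton over $\{0,1\}$ with one initial state, whose states are labeled by subsets of $\Phi$. We write $|D|$ for the number of its states and transitions. For $w\in\{0,1\}^*$, let $\Phi(w)$ be the union of the labels of the states reached by $w$.

\begin{lem}\label{lem:encode}
Given $\Phi$ and $D$, let $\ell=|\Phi|+|D|$. One can construct in polynomial time generators $G_1,G_2,G_k$ with $O(\ell)$ states and $O(\ell^2)$ events such that $K=L(G_1\|G_2\|G_k)$ has the following properties.
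\begin{enumerate}
\item[(i)] $K$ is stochastically decomposable if and only if $\Phi(w)$ has a solution for every $w$.
\item[(ii)] Let $\Phi(w)$ contain an equation $u+u_0=u''$. Then there are two-element sets $Y,Y'\subseteq K$ of words of length $2|w|+4$ such that, for every decoupling law $\mu$, the ratio $\mu(Y)/\mu(Y')$ is the value of $u$ in a solution of $\Phi(w)$.
\item[(iii)] If $D$ has no transitions, all words of $K$ have length at most four.
\end{enumerate}
\end{lem}
\begin{proof}
We describe two families by giving, for each symbol $c$, a rectangle $I_c\times J_c$ of rows and columns. Then $A_a=\{c\mid a\in I_c\}$ and $B_b=\{c\mid b\in J_c\}$, and the rectangle is the required support of $M_c$.

\smallskip\noindent
1) {\em Encoding of the equations.} For each unknown $u$, take three {\em variables} $u,\tilde u,\bar u$ of sort~1. For each product equation $\varphi$, take two variables $g_\varphi,h_\varphi$ of sort~2. The rows are $\rho_1$, $\rho_2$, and one row $[v]$ for each variable $v$. Each column $b$ comes with a set $V_b$ of variables, as follows.
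\begin{itemize}
\item An unknown $u$ has two columns, with the sets $\{u,\bar u\}$ and $\{\tilde u,\bar u\}$.
\item An equation $u+u'=u''$ has one column, with the set $\{u,\tilde u',\bar u''\}$.
\item An equation $\varphi$ of the form $uu'=u''$ has four columns $b_1,\dots,b_4$, with the sets $\{\bar u,g_\varphi\}$, $\{\bar u_0,h_\varphi\}$, $\{\bar u'',g_\varphi\}$, and $\{\bar u',h_\varphi\}$.
\end{itemize}
There are three kinds of symbols.
\begin{itemize}
\item A variable $v$ of sort $i$ is a symbol with the rectangle $\{\rho_i,[v]\}\times\{b\mid v\in V_b\}$.
\item A product equation has two symbols, with the rectangles $\{\rho_1,\rho_2\}\times\{b_1,b_2\}$ and $\{\rho_1,\rho_2\}\times\{b_3,b_4\}$.
\item Each cell not covered so far gets a symbol whose rectangle is that cell.
\end{itemize}
For $\Psi\subseteq\Phi$, let $J(\Psi)$ consist of the columns of all unknowns and of the equations in $\Psi$. We show that a witness on the columns $J(\Psi)$ exists if and only if $\Psi$ has a solution.

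Take such a witness. If $v\in V_b$, only $v$ covers the cell $([v],b)$, so $M_v([v],b)=1$. As $M_v$ has rank one, its nonzero entries in the row $\rho_i$ have a common value $z_v>0$. In the row $\rho_1$, the columns of an unknown $u$ give
\[
  z_{\tilde u}=z_u=1-z_{\bar u}\,.
\]
The column of an equation $u+u'=u''$ then gives $z_u+z_{u'}=z_{u''}$. The two symbols of a product equation $\varphi$ must have the blocks
\begin{equation}\label{eq:blocks}
  \begin{pmatrix}z_u&z_{u_0}\\1-z_{g_\varphi}&1-z_{h_\varphi}\end{pmatrix}
  \qquad\text{and}\qquad
  \begin{pmatrix}z_{u''}&z_{u'}\\1-z_{g_\varphi}&1-z_{h_\varphi}\end{pmatrix}.
\end{equation}
They are positive and of rank one, so $z_u/z_{u_0}=z_{u''}/z_{u'}$. Hence the ratios $z_u/z_{u_0}$ solve $\Psi$.

Conversely, given a solution and a small $\eta>0$, put $z_u=z_{\tilde u}=\eta u$ and $z_{\bar u}=1-\eta u$. For $\varphi\in\Psi$ of the form $uu'=u''$, put $z_{g_\varphi}=1-\eta u$ and $z_{h_\varphi}=1-\eta$. The blocks (\ref{eq:blocks}) are then positive and of rank one. With the value $1$ for the symbols of the third kind, this defines a witness.

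\smallskip\noindent
2) {\em Adding the symbol $\#$.} For a prefix-closed language, $\#$ must cover all cells. Add two rows $\rho_3,\rho_4$ and a column $*$, and let the rectangle of $\#$ be the whole table. Add a symbol $e$ covering the rows $\rho_3,\rho_4$ in all old columns, and a symbol $f$ covering the column $*$ in all rows except $\rho_3$.

Take a witness on the columns $J(\Psi)\cup\{*\}$, and write $M_{\#}(a,b)=x_ay_b$ with positive factors. The column $*$ gives $x_{\rho_3}y_*=1>x_{\rho_4}y_*$, so $x_{\rho_3}\ne x_{\rho_4}$. For $b,b'\in J(\Psi)$, the minor of $M_e$ in the rows $\rho_3,\rho_4$ gives
\[
  0=\det\begin{pmatrix}1-x_{\rho_3}y_b&1-x_{\rho_3}y_{b'}\\1-x_{\rho_4}y_b&1-x_{\rho_4}y_{b'}\end{pmatrix}
   =-(x_{\rho_3}-x_{\rho_4})(y_b-y_{b'})\,.
\]
Thus $y_b$ has a constant value $y$ on $J(\Psi)$. In an old row $a$, the old matrices therefore sum to $1-x_ay$ in each of these columns. This number is positive because every old cell is covered by an old symbol. Dividing the row by it yields a witness for Step~1 and does not change ratios within the row.

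Conversely, multiply a witness for Step~1 by $3/4$. Put $x_{\rho_3}=y_*=1$, and let all other $x_a$ and $y_b$ be $1/2$. On their rectangles, let $M_f$ be $1/2$, and let $M_e$ be $1/2$ in the row $\rho_3$ and $3/4$ in the row $\rho_4$. This is a witness. Hence the extended families, restricted to the columns $J(\Psi)\cup\{*\}$, are compatible if and only if $\Psi$ has a solution.

\smallskip\noindent
3) {\em The generators.} Let $E_k$ consist of $0$, $1$, $\$$, and all the symbols above except $\#$. Let $G_k$ be the one-state generator of $E_k^*$. Both $E_1$ and $E_2$ contain $E_k$, and the events $\alpha_a$, $\beta_\theta$, $\beta_b$ below are private.

The initial state of $G_1$ has self-loops under $0$ and $1$. For each row $a$, a path labeled $\alpha_a\$$ leads from it to a new state. From that state, every event of $A_a\setminus\{\#\}$ leads to a common state without outgoing transitions.

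The generator $G_2$ is obtained from $D$ by replacing each transition $\theta$ under a letter $\sigma$ by a path labeled $\beta_\theta\sigma$. For each column $b$, add states $b^-$ and $b^+$ and a transition from $b^-$ to $b^+$ under $\$$. Every event of $B_b\setminus\{\#\}$ leads from $b^+$ to a common state without outgoing transitions. Finally, from each state of $D$ with label $\Psi$, add a transition to $b^-$ under $\beta_b$ for each $b\in J(\Psi)\cup\{*\}$. The size bounds and (iii) follow.

The words of $P_k(K)$ have the forms $w$, $w\$$, and $w\$c$, where $w$ labels a run of $D$. In the first and third cases $Q_1(t)$ is a singleton, and Lemma~\ref{lem:constant} applies. For $t=w\$$, the families (\ref{eq:families}) are those of Step~2 with $\Psi=\Phi(w)$. If $w$ labels no run, then $\Phi(w)$ is empty and has a solution. Thus Theorem~\ref{th:main} gives (i).

To prove (ii), let $b$ be the column of $u+u_0=u''$, so that $u,\tilde u_0\in V_b$. Take a run of $D$ on $w$ to a state whose label contains this equation, and let $s$ be the corresponding word of $G_2$, of length $2|w|$. Put $s_1=w\alpha_{\rho_1}\$$ and $s_2=s\beta_b\$$. For $c\in\{u,\tilde u_0\}$, the words with projections $s_1c$ and $s_2c$ form the set
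\[
  Y_c=\{s\alpha_{\rho_1}\beta_b\$c,\ s\beta_b\alpha_{\rho_1}\$c\}\,.
\]
These words have no proper extension in $K$. The witness (\ref{eq:witness}), with $s_1$ and $s_2$ among the chosen words, therefore has $M_c(\rho_1,b)=\mu(Y_c)/p(s_1,s_2)$. By Steps~1 and~2, $\mu(Y_u)/\mu(Y_{\tilde u_0})=z_u/z_{u_0}$, which proves (ii).
\end{proof}

\subsection{Verification of stochastic decomposability}
\begin{theorem}\label{th:complexity}
Given generators $G_1,G_2,G_k$ with $E_1\cap E_2\subseteq E_k$, the problem whether $L(G_1\|G_2\|G_k)$ is stochastically decomposable is
\begin{enumerate}
\item[(i)] solvable in polynomial time for every fixed bound on $|E_k|$,
\item[(ii)] $\ER$-complete for languages whose words have length at most four,
\item[(iii)] PSPACE-complete in general.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H_i=G_i\|G_k$. Consider the nondeterministic automaton that moves from $q$ to $q'$ under $c\in E_k$ whenever some word $vc$ with $v$ private does so in $H_i$. The set of its states reached by $t$ is $Q_i(t)$. This automaton and the ready sets are computable in polynomial time. By writing $M_c(a,b)=x_c(a)y_c(b)$, compatibility of two given families becomes an existential sentence over the reals of polynomial size.

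(i) There are at most $h=2^{|C|}$ distinct ready sets. Hence the condition of Theorem~\ref{th:main} fails if and only if, for some $t$, there are $h$-tuples of states of $Q_1(t)$ and of $Q_2(t)$ with incompatible ready sets. This is a reachability question in a product of $2h$ automata. Here $h$ is a constant, and compatibility is looked up in a fixed finite table.

(ii) There are polynomially many words $t$ to check, so the problem is in $\ER$. For hardness, take a system of quadratic equations. Replace each unknown by a difference of two positive unknowns, move the negative terms to the other side, and add $1$ to both sides. Each side can now be computed from $u_0$ and the unknowns by polynomially many additions and multiplications. Equality of two results $u$ and $u'$ is expressed by $uu_0=u'$. Apply Lemma~\ref{lem:encode} to the resulting system $\Phi$ and the one-state selector with label $\Phi$ and no transitions.

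(iii) To find a violation, guess $t$ letter by letter, store only $Q_1(t)$ and $Q_2(t)$, and test compatibility in polynomial space. Savitch's theorem gives membership in PSPACE.

For hardness, recall that it is PSPACE-complete to decide whether deterministic automata $D_1,\dots,D_n$ over $\{0,1\}$ accept a common word \cite{Koz77}. Let $\varphi_j$ be the equation $u_j+u_0=u_{j+1}$, for $1\le j\le n$, where $u_{n+1}$ stands for $u_1$. These equations have no common solution, but every proper subset of them has one. Form a selector from the disjoint union of the automata and a new initial state with a transition under $0$ to each old initial state. Label the accepting states of $D_j$ by $\{\varphi_j\}$ and all other states by $\emptyset$. By Lemma~\ref{lem:encode}, the resulting language is stochastically decomposable if and only if the automata accept no common word.
\end{proof}

\begin{cor}
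For every positive real algebraic number $\omega$, there is a prefix-closed stochastically decomposable language with words of length at most four such that $\omega$ lies in the field generated by the probabilities of each of its decoupling laws. In particular, rational probabilities do not always suffice.
\end{cor}
\begin{proof}
The number $\omega$ is determined by its minimal polynomial and two strict rational bounds. Write the bounds as equations with positive slack unknowns, and clear the denominators. As in the previous proof, we obtain a solvable system all of whose solutions have $u=\omega$. Add the equation $u+u_0=u''$ with a new unknown $u''$, and apply Lemma~\ref{lem:encode} with the one-state selector.
\end{proof}

\subsection{Size of decoupling laws}
Finally, we show that the exponential bound of Theorem~\ref{th:main} cannot be avoided. The proof uses algebraic conjugates, as in the lower bounds of V.~Strassen \cite{Str74}, and the linear independence argument for zero patterns from \cite{RBG01}.

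\begin{theorem}\label{th:memory}
For every $n\ge1$, there are generators $G_1,G_2,G_k$ with $O(n)$ states and $O(n^2)$ events such that $L(G_1\|G_2\|G_k)$ is stochastically decomposable, but every $N$-state decoupling law has $N=\Omega(2^{n/2}/n^2)$.
\end{theorem}
\begin{proof}
Take the unknowns $u_0,\dots,u_n,d_1,\dots,d_n,u,u'$. Let $\Phi_0$ consist of
\[
  u_{j-1}+u_{j-1}=d_j\quad(1\le j\le n),\qquad uu=u_n,\qquad u+u_0=u'\,.
\]
Let $\varphi_{j,0}$ be the equation $d_ju_0=u_j$, and let $\varphi_{j,1}$ be $d_j+u_0=u_j$.

The selector has states $q_j$ and $q_{j,\sigma}$, for $1\le j\le n$ and $\sigma\in\{0,1\}$, with $q_1$ initial. Both letters lead from $q_j$ to $q_{j+1}$ if $j<n$, the letter $\sigma$ leads from $q_j$ to $q_{j,\sigma}$, and both letters are self-loops at $q_{j,\sigma}$. Label $q_j$ by $\Phi_0$ and $q_{j,\sigma}$ by $\Phi_0\cup\{\varphi_{j,\sigma}\}$. Then $\Phi(w)$ consists of $\Phi_0$ and the equations $\varphi_{j,w_j}$ with $j\le\min(|w|,n)$, so it always has a solution. Hence the language given by Lemma~\ref{lem:encode} is stochastically decomposable. If $|w|=n$, then in every solution $u_n$ is the integer with the binary expansion $1w$, and $u=\sqrt{u_n}$.

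Take an $N$-state decoupling law. Let $\theta$ be the vector of the $\nu=|E|N^2+2N$ entries of its matrices and vectors. Let $\Pi$ be the set of primes in $[2^n,2^{n+1})$, and let $m=|\Pi|$. By the prime number theorem, $m=\Omega(2^n/n)$. By Lemma~\ref{lem:encode}(ii), for each $p\in\Pi$ there are integer polynomials $f_p,g_p$ in $\nu$ variables, of degree at most $2n+6$, such that
\[
  f_p(\theta)=\sqrt p\;g_p(\theta)\neq0\,.
\]

The field generated by the square roots of $m$ distinct primes has degree $2^m$ over $\mathbb Q$, and its automorphisms extend to $\mathbb C$. Thus, for each $S\subseteq\Pi$, some automorphism of $\mathbb C$ changes the sign of $\sqrt p$ for $p\in S$ and fixes $\sqrt p$ for $p\in\Pi\setminus S$. Let $\theta_S\in\mathbb C^\nu$ be the image of $\theta$ under this automorphism. Then $g_p(\theta_S)\ne0$, and $f_p-\sqrt p\,g_p$ is nonzero at $\theta_S$ exactly when $p\in S$. Therefore the polynomial
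\[
  F_T=\prod_{p\in T}(f_p-\sqrt p\,g_p)\,,\qquad T\subseteq\Pi\,,
\]
is nonzero at $\theta_S$ exactly when $T\subseteq S$.

If the subsets are ordered by size, the matrix $(F_T(\theta_S))$ is triangular with a nonzero diagonal. Hence the $2^m$ polynomials $F_T$ are linearly independent. Their degrees are at most $m(2n+6)$, so
\[
  2^m\le\bigl(m(2n+6)+1\bigr)^{\nu}\,.
\]
As $m\le2^n$, this gives $\nu=\Omega(m/n)=\Omega(2^n/n^2)$. The claim follows from $|E|=O(n^2)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined when the logical conditional independence of two finite-state modules with a nonblocking product can be realized by a probability law. The observer property of one module suffices for a prefix-closed plant, but in general the answer depends on the solvability of polynomial equations over the reals. For prefix-closed languages, the difference between the two notions can be removed by a coordinator with a single event of its own, and the trade-off between such events and the states of the coordinator has been found exactly.

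In this paper, all probabilities could be chosen freely, and independence was required at coordinator events and at the end of the run. Plants with prescribed probabilities of uncontrollable events, continuous time, and systems of more than two modules have not been considered and are left for future work.

\end{document}
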